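# Online PCA with Relative Spectral Error: Near-Optimal Dimension and the Price of an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online principal component analysis, where every column of a matrix $X$ must be mapped to $\mathbb R^\ell$ before the next column arrives. The output $Y$ is judged by the spectral error $\min_\Phi\|X-\Phi Y\|$ over isometries $\Phi$. We give a deterministic algorithm with error $(1+\epsilon)\sigma_{k+1}(X)$ and dimension $\ell=O(\frac k\epsilon\log\frac k\epsilon)$, independent of the length, dimension and condition number of the stream. The best previous spectral bound needed dimension $O(k\epsilon^{-2}\log n)$ and gave only additive error. We also show that $\Omega(k/\epsilon)$ dimensions are necessary, even for randomized algorithms and decoders of any fixed condition number. This determines the optimal dimension up to one logarithmic factor. Finally, we show that the factor $1/\epsilon$ is the price of not knowing $\sigma_{k+1}(X)$. If this value is given and the decoder may use spare ambient coordinates, then $O(k\log\kappa\log\frac1\epsilon)$ dimensions suffice, where $\kappa\ge2$ bounds $\sigma_1/\sigma_{k+1}$.

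## 1 Introduction

Principal component analysis (PCA) replaces the $n$ columns of a matrix $X\in\mathbb R^{d\times n}$ by points in $\mathbb R^k$ with nearly the same geometry. The reduced points are then passed to a method for clustering, regression or classification. When that method runs online, each point has to be reduced on arrival, and its image cannot be revised.

Boutsidis, Garber, Karnin and Liberty [BGKL15] formalized this task. They measured the distance between the input and the best isometric copy of the output, and bounded the squared Frobenius error by the offline optimum plus $\epsilon\|X\|_F^2$. Frobenius bounds say little when high-dimensional noise carries most of the energy, because even the zero output is then nearly optimal. The spectral norm does not have this defect. Karnin and Liberty [KL15] obtained squared spectral error $\sigma_{k+1}^2+\epsilon\sigma_1^2$ in dimension $O(k\epsilon^{-2}\log n)$, with a linear decoder. Later work achieved relative error in Frobenius norm, in a dimension that grows with $n$ and the condition number [BLVZ19, BDM+20].

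Offline PCA has spectral error exactly $\sigma_{k+1}(X)$. These works leave open how many dimensions an online algorithm needs to come within a factor $1+\epsilon$ of it. We answer this question up to a logarithmic factor. Our contributions are as follows (see Table 1).

1. We give a deterministic algorithm with error $(1+\epsilon)\sigma_{k+1}$ on every prefix of the stream, in dimension $O(\frac k\epsilon\log\frac k\epsilon)$. It needs no information about the input (Section 3).
2. We show that knowing the noise level improves the dependence on $\epsilon$ exponentially, provided that the decoder has spare coordinates (Section 4).
3. We prove a lower bound of $\Omega(k/\epsilon)$ when the noise level is unknown. It allows randomization, spare coordinates and non-isometric decoders of bounded condition number (Appendix C).

| | Squared spectral error | Noise level | Decoder | Dimension |
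|---|---|---|---|---|
| [KL15] | $\sigma_{k+1}^2+\epsilon\sigma_1^2$ | unknown | linear | $O(k\epsilon^{-2}\log n)$ |
| Theorem 1 | $(1+\epsilon)\sigma_{k+1}^2$ | unknown | isometric | $O(\frac k\epsilon\log\frac k\epsilon)$ |
| Theorem 3 | either of the above | unknown | well-conditioned | $\Omega(k/\epsilon)$ |
| [KL15] | about $\sigma^2$ | given | linear | $O(k/\epsilon)$ |
| Corollary 1 | $(1+\epsilon)\sigma^2$ | given | isometric, padded | $O(k\log^2\frac1\epsilon)$ |

*Table 1: Spectral bounds for online PCA. In the last two rows the algorithm is given a number $\sigma^2\ge\sigma_{k+1}^2+\epsilon\sigma_1^2$.*

### 1.1 Online PCA with an isometric decoder

**Definition 1 (Online PCA).** An algorithm of target dimension $\ell$ receives $x_1,x_2,\ldots\in\mathbb R^d$ and outputs $y_t\in\mathbb R^\ell$ before it receives $x_{t+1}$. Let $X$ and $Y$ have the inputs and outputs so far as columns. The *error* is
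$$\min\{\|X-\Phi Y\|:\ \Phi\in\mathbb R^{d\times\ell},\ \Phi^\top\Phi=I\}.$$
The *padded error* is defined in the same way after appending $\ell$ zero rows to $X$.

We assume $\ell\le d$, since otherwise one can output the input itself. The two errors coincide when $\operatorname{rank}X\le d-\ell$, because the columns of $X$ and $\Phi$ then span at most $d$ dimensions. If either error is at most $\delta$, then $\big|\|Xw\|-\|Yw\|\big|\le\delta\|w\|$ for all $w$. In particular, singular values are preserved up to $\delta$ and pairwise distances up to $\sqrt2\delta$. Our resource is the target dimension. We do not optimize time or memory.

### 1.2 Our techniques

We build on the threshold rule of [BGKL15, KL15]. It encodes the component of each input in a growing subspace $U$, and adds a direction to $U$ when the unencoded mass in that direction reaches a threshold. With the threshold at $(1+\epsilon)\sigma_{k+1}$, we show that every addition multiplies a certain $k$-dimensional volume by $1+\epsilon$. The rule therefore spends $O(k/\epsilon)$ dimensions each time the scale of the data doubles. The number of doublings can be unbounded for two reasons.

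*The signal can outgrow the noise.* We apply the rule to the saturated covariance $C(I+C/\mu)^{-1}$, where $C=XX^\top$. This matrix is still increasing in the Loewner order, but it is bounded by $\mu$. In exchange, the encoder must follow the tilted subspace $(\mu I+C)U$. We follow it lazily, with a total rotation that does not depend on the length of the stream.

*The noise level can keep growing.* Old coordinates then have to be recycled. Simply ceasing to encode them can create many new large singular values in the error. We first re-aim their decoder so that the error they leave is dominated, in the Loewner order, by the error of never having encoded them. This can be done for all but a few old directions without disturbing the recent ones.

For a known noise level we run the rule with constant accuracy, and remove the remaining error by a low-rank correction of small norm. The Gram matrix of this correction depends on the future. We construct an upper bound on it that does not, and decode the surplus into the spare coordinates.

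## 2 Notation and Preliminaries

**Linear algebra.** We write $\|\cdot\|$ for the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A subspace and the orthogonal projection onto it are denoted by the same letter. A *partial isometry* is a matrix whose nonzero singular values equal one. If $F$ is a partial isometry with range $P$ and $\|P-P'\|<1$, its *transport* to $P'$ is the polar factor of $P'F$. The transport has range $P'$ and the same row space as $F$.

Matrices indexed by the stream grow by appending columns. An older matrix is padded with zero columns when it is compared with a newer one. A *phantom column* is a column that the algorithm inserts for its own use. The matrices $X$ and $Y$ are zero on phantom columns.

**Events.** An algorithm may split $x_t$ into pieces $a_jx_t$ with $\sum_ja_j^2=1$, compute outputs $y_{t,j}$ for them, and return $\sum_ja_jy_{t,j}$. Splitting preserves $XX^\top$. Recombining multiplies the error matrix by a contraction, so it suffices to analyze the split stream.

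Our algorithms act at *events*, when a quantity that is continuous in the current piece reaches a threshold. They always split the input at the first such point, so no threshold is exceeded. The proofs show that a finite stream has finitely many events.

**The threshold rule.** The rule takes a growing matrix $B$, a subspace $U_0$, and a continuous nondecreasing threshold $\tau>0$. Some columns may be present at the start, provided $\|(I-U_0)B\|\le\tau$. Initially $U=U_0$. Whenever $(I-U)BB^\top(I-U)$ has eigenvalue $\tau^2$, the rule *captures* a corresponding unit eigenvector and adds it to $U$.

Let $u_i$ be the $i$-th captured vector, and let $\tau_i$ and $B_{(i)}$ be the threshold and the matrix at that moment. The *residual* $R$ has the column $(I-U)b$ for each column $b$ of $B$, with the value that $U$ had when $b$ was read. Induction over columns and captures gives
$$
\begin{gathered}
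U_0R=0,\qquad u_i^\top R=u_i^\top B_{(i)},\qquad (I-U)R=(I-U)B,\\
RR^\top=\sum_i\tau_i^2u_iu_i^\top+(I-U)BB^\top(I-U)\preceq\tau^2I.
\end{gathered}\tag{1}
$$
Three elementary facts used below are proved in Appendix B as Lemmas 7–9.

## 3 Saturated thresholding with recycled coordinates

Let $\epsilon\le1/10$. For a sufficiently large absolute constant $c_0$, set
$$
\Gamma=\frac{10}\epsilon,\qquad \Lambda=\Big(\frac{c_0k}\epsilon\Big)^7,\qquad m=2k+\Big\lceil\frac{2k}\epsilon\ln(\Lambda\Gamma)\Big\rceil,\qquad \ell=2k+4m.
$$
The stream is divided into epochs, in each of which the threshold grows by a factor $\Gamma$. We first describe one epoch.

### 3.1 Encoding one epoch

An epoch starts from a matrix $X_0$, a subspace $U_0$, and an upper bound $\bar\tau$ on its thresholds. We assume that $\|(I-U_0)X_0\|$ is at most the initial threshold. Let $\widetilde X$ consist of $X_0$ followed by the columns read in the epoch. Put
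$$\mu=(\Lambda\bar\tau)^2,\qquad C=\widetilde X\widetilde X^\top,\qquad S=(I+C/\mu)^{-1}.$$

Let $L$ be the upper triangular matrix with positive diagonal such that $L^\top(I+\widetilde X^\top\widetilde X/\mu)L=I$, and set $B=\widetilde XL$. A new column does not change the existing entries of $L$, so $B$ also grows by appending columns. The definition gives
$$
\begin{gathered}
BB^\top=\mu(I-S)\preceq C,\qquad BL^\top=S\widetilde X,\\
L^\top L+B^\top B/\mu=I,\qquad L^{-1}=L^\top+B^\top\widetilde X/\mu.
\end{gathered}\tag{2}
$$
In particular, $\|L\|\le1$ and $\|B\|\le\sqrt\mu$.

We run the threshold rule on $B$ from $U_0$, and define $E=RL^\top$. By (1) and (2), $\|E\|\le\tau$ and
$$
U_0E=0,\qquad u_i^\top E=u_i^\top S_{(i)}\widetilde X_{(i)},\qquad (I-U)E=(I-U)S\widetilde X.\tag{3}
$$

Let $N$ be the compression of $\mu I+C$ to $U$, and let $G=(I-U)CUN^{-1}$, viewed as a map from $U$ to $U^\perp$. Its graph $P=\{u+Gu:u\in U\}$ equals $(\mu I+C)U$. The encoder keeps a lazy copy $\bar G$ of $G$, and a partial isometry $F$ from $U$ onto the graph of $\bar G$. To *synchronize* means to set $\bar G=G$ and transport $F$ to $P$.

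> **Algorithm 1: Encode**$(X_0,U_0,\bar\tau)$
>
> 1. Set $F=U_0$ and $Z=U_0X_0$, and synchronize.
> 2. On reading $x$, emit $z=F^\top x$ and append it to $Z$.
> 3. *(Reset.)* When $\|(\bar G-G)N^{1/2}\|_F=6\sqrt\ell\,\bar\tau$, choose a unit eigenvector $q$ of $N$ with $\|(\bar G-G)N^{1/2}q\|\ge6\bar\tau$. Add $(G-\bar G)qq^\top$ to $\bar G$, and transport $F$ to the new graph.
> 4. *(Capture.)* When the threshold rule is about to capture $u$, synchronize. Adding $u$ to $U$ enlarges $P$ to $P'$. Let $\phi\in P'\cap P^\perp$ be a unit vector with $\phi^\top u\ge0$. Add $\phi u^\top$ to $F$, and set $\bar G$ to the new $G$.

**Lemma 1 (One epoch).** *Suppose that $\dim U<\ell$ throughout. At every time there is an orthogonal matrix $O$ such that, with $\rho=\epsilon^2/100$,*
$$\|O-I\|\le\rho,\qquad \|O^\top\widetilde X-Z-E\|\le\rho\bar\tau.$$

*Proof.* Scale so that $\bar\tau=1$ and $\mu=\Lambda^2$.

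*Step 1: the tracked subspaces fit the data.* For $G':U\to U^\perp$, let $W(G')=(I-U-G'U)\widetilde X$. Completing the square gives
$$
\mathcal E(G'):=W(G')W(G')^\top+\mu G'G'^\top=\mathcal E(G)+(G'-G)N(G'-G)^\top.\tag{4}
$$
The matrix $\mu I+\mathcal E(G)$ is the Schur complement of $N$ in $\mu I+C$. So the compression of $BB^\top=\mu I-\mu^2(\mu I+C)^{-1}$ to $U^\perp$ is $\mathcal E(G)(I+\mathcal E(G)/\mu)^{-1}$. This compression is at most $I$, and hence $\mathcal E(G)\preceq2I$.

The projections onto the graphs of two maps $G',G''$ differ in norm by at most $\|G'-G''\|$. Also, $\widetilde X-W(G')$ has its columns in the graph of $G'$. Writing $\bar P$ for the graph of $\bar G$, we obtain from (4)
$$
\|P-U\|\le\sqrt2/\Lambda,\qquad \|(I-P)\widetilde X\|\le\sqrt2,\qquad \|(I-\bar P)\widetilde X\|\le7\sqrt\ell.\tag{5}
$$
All transports are defined, because $\|\bar G-G\|\le6\sqrt\ell/\Lambda<1$. Finally, the definition of $P$ and (2) give
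$$
(I-U)SP=0,\qquad \|(I-U)(I-S)\|=\|(I-U)BB^\top\|/\mu\le1/\Lambda.\tag{6}
$$

*Step 2: the total rotation is small.* Consider a period without captures that starts with $\bar G=G$, and let $G_*$ be the value of $G$ at its end. The matrix $\mathcal E(G_*)$ increases with time and is at most $2I$ at the end. By (4), $\|(G_*-G)N^{1/2}\|\le2$ throughout the period. Define
$$\Psi=\operatorname{Tr}\big((\bar G-G_*)N^{1/2}(\bar G-G_*)^\top\big).$$
Initially $\Psi\le4\operatorname{Tr}N^{-1/2}\le4\ell/\Lambda$.

At all times $(\bar G-G_*)^\top(\bar G-G_*)\preceq64\ell N^{-1}$. While input is read, $N^{1/2}$ increases in the Loewner order, so
$$d\Psi\le64\ell\operatorname{Tr}(N^{-1}\,dN^{1/2})=-64\ell\;d\operatorname{Tr}N^{-1/2}.$$
Thus $\Psi$ increases by at most $64\ell^2/\Lambda$ in total.

Consider a reset with $Nq=\nu q$, and let $\lambda=\|(\bar G-G)q\|\ge6/\sqrt\nu$. It lowers $\Psi$ by at least
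$$\sqrt\nu\big((\lambda-2/\sqrt\nu)^2-4/\nu\big)=\lambda(\lambda\sqrt\nu-4)\ge2\lambda.$$
So the resets of the period move $\bar G$ by at most $34\ell^2/\Lambda$ in total. There are finitely many of them, since $\nu$ is bounded on a finite stream.

For the analysis, synchronize once more at the current time. There are at most $\ell$ periods, and each synchronization moves the subspace by at most $6\sqrt\ell/\Lambda$. The distances covered by all transports therefore sum to $O(\ell^3/\Lambda)$.

*Step 3: the unencoded part.* Let $M=F^\top\widetilde X-Z$. It is zero before the first synchronization, and reading an input appends a zero column to it. By Lemma 8, (5) and the assumption on $X_0$, all transports together change $M$ by $O(\ell^{3.5}/\Lambda)$ and $F$ by $O(\ell^3/\Lambda)$.

A capture adds $u\phi^\top\widetilde X$ to $M$. Since $\phi\phi^\top=P'-P$, equation (5) gives $\|\phi\phi^\top-uu^\top\|\le2\sqrt2/\Lambda$, and so $\|\phi-u\|\le4/\Lambda$. By (6), the vector $Su$ is orthogonal to $P$ and within $1/\Lambda$ of $u$. Hence
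$$\|(\phi-Su)^\top\widetilde X\|\le\frac5\Lambda\|(I-P)\widetilde X\|=O(1/\Lambda).$$
Summing over the captures and using (3), we find that both $\|M-UE\|$ and $\|F-U\|$ are $O(\ell^4/\Lambda)$.

Let $F_\perp$ be the transport of $I-U$ to $P^\perp$, and let $O=F+F_\perp$. This matrix is orthogonal. By Lemma 8, (5) and (6), both $F_\perp^\top$ and $(I-U)S$ vanish on $P$ and are within $O(1/\Lambda)$ of $I-U$. So (3) and (5) give $\|F_\perp^\top\widetilde X-(I-U)E\|=O(1/\Lambda)$. Since $O^\top\widetilde X-Z=M+F_\perp^\top\widetilde X$, both norms in the lemma are $O(\ell^4/\Lambda)$. This is at most $\epsilon^2/100$ when $c_0$ is large. ∎

### 3.2 Recycling coordinates between epochs

The next definition describes what one epoch passes to the next. The matrix $\Delta$ is old error inside the subspace that is still encoded. The matrix $Q$ is decoded from coordinates that are no longer needed.

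**Definition 2 (Summary property).** A tuple $(U_0,\Phi,X_0,\Delta,Q)$ is an *$s$-summary* of $(X,Y)$ if the following conditions hold, where $A_0=(I-U_0)X_0$.

1. $\dim U_0\le2k+2m$. The matrix $\Phi\in\mathbb R^{d\times\ell}$ is a partial isometry of rank at most $2k+3m$ whose range contains $U_0$ and the columns of $Q$.
2. For some $V_0$ supported on phantom columns, with rank at most $k$ and norm at most $s$,
$$\|X_0+\Delta+Q-V_0-X\|\le\epsilon s,\qquad \|Y-\Phi^\top(U_0X_0+Q)\|\le\epsilon s.$$
3. $U_0\Delta=\Delta$, $\ \|\Delta\|\le s$, $\ A_0\Delta^\top=0$, and $\|X_0\Delta^\top\|\le2\Lambda s^2$.
4. $U_0Q=0$, $\ \|Q\|\le s$, and $A_0A_0^\top\preceq(A_0+Q)(A_0+Q)^\top\preceq s^2I$.

> **Algorithm 2: Online-Spectral-PCA**$(k,\epsilon)$
>
> The threshold is always $\tau=\sigma_{k+1}(X)/(1-2\epsilon)$.
>
> 1. Encode exactly, in an orthonormal basis $\Phi$ of the inputs, up to and including the input that raises the rank to $k+1$. Let $U_0$ be their span, $X_0=X$ and $\Delta=Q=0$.
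> 2. Set $s=\tau$ and start Encode$(X_0,U_0,\Gamma s)$. For each emitted $z$, output $y=\Phi^\top z$. If a captured vector is outside the range of $\Phi$, extend $\Phi$ by one unused direction of $\mathbb R^\ell$ so that its range contains that vector.
> 3. When $\tau=\Gamma s$, finish all pending captures. Take $O$ from Lemma 1 and a new summary from Lemma 4. Replace every past and future input $x$ by $O^\top x$, and return to step 2.

The change of coordinates in step 3 affects neither the singular values nor the error.

**Theorem 1 (Relative spectral error).** *Algorithm 2 is deterministic and has target dimension $\ell=O(\frac k\epsilon\log\frac k\epsilon)$. On every stream and at every time, its error is at most $(1+7\epsilon)\sigma_{k+1}(X)$.*

*Proof.* Step 1 has zero error and produces an $s$-summary. We consider an epoch that starts from an $s$-summary and prove three facts: the dimension suffices (Lemma 2), the error is small (Lemma 3), and the summary property can be restored (Lemma 4).

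**Lemma 2 (Dimension).** *The epoch has at most $m$ captures. Hence $\dim U\le2k+3m<\ell$ and $\operatorname{rank}\Phi\le\ell$.*

*Proof.* We use $\|L\|\le1$, then condition 4, and then condition 2:
$$
\begin{aligned}
\sigma_{2k+1}((I-U_0)B)&\le\sigma_{2k+1}((I-U_0)\widetilde X)\le\sigma_{2k+1}((I-U_0)(\widetilde X+\Delta+Q))\\
&\le\sigma_{k+1}(X)+\epsilon s\le(1-\epsilon)\tau.
\end{aligned}
$$
Since $\|B\|\le\Lambda\Gamma s$, the claim follows from Lemma 7 with $r=2k$. ∎

**Lemma 3 (Accuracy).** *Throughout the epoch the error is at most $(1+3\epsilon)\tau$.*

*Proof.* Extending $\Phi$ does not change $\Phi^\top z$ for $z$ in its old range. Thus
$$\|Y-\Phi^\top(Z+Q)\|\le\epsilon s\tag{7}$$
at all times. Extend $\Phi$ to an isometry $\widehat\Phi$, and decode with $O\widehat\Phi$. On the non-phantom columns $V_0$ vanishes. There, by condition 2, (7) and Lemma 1, the matrix $O^\top X-\widehat\Phi Y$ is within $2\epsilon s+\rho\Gamma s$ of
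$$E+\Delta+(O^\top-I)(\Delta+Q).$$
So the error is at most $\|E+\Delta\|+2.2\epsilon s$.

The matrix $\Delta$ is supported on the columns of $X_0$. On those columns $RL^{-1}$ equals $A_0$, because $L$ is upper triangular. The last identity in (2) and condition 3 give
$$E\Delta^\top=A_0\Delta^\top-RB^\top X_0\Delta^\top/\mu,\qquad \|E\Delta^\top\|\le\frac{2\Lambda s^2\tau}{\sqrt\mu}=\frac{\epsilon s\tau}5.$$
The column spaces of $E$ and $\Delta$ are orthogonal, so $\|EE^\top+\Delta\Delta^\top\|\le\tau^2$. Therefore $\|E+\Delta\|^2\le(1+0.4\epsilon)\tau^2$, and the lemma follows. ∎

**Lemma 4 (Recycling).** *At the end of the epoch one can construct an $s'$-summary of $(O^\top X,Y)$, where $s'=\Gamma s$.*

*Proof.* *Step 1: a clean copy of the past.* Append $d$ phantom columns, and define
$$V=RB^\top/\sqrt\mu,\qquad \bar Z=[Z,\ 0],\qquad \bar E=[E,\ V],\qquad \bar X=\bar Z+\bar E,\qquad \Delta'=U\bar E.$$
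By (2), $\bar E\bar E^\top=RR^\top$. No capture is pending, so (1) gives
$$
\operatorname{rank}\Delta'\le m,\qquad \|\Delta'\|\le s',\qquad \|(I-U)\bar X\|<s',\qquad (I-U)\bar X\Delta'^\top=0.\tag{8}
$$

The summary property gives $\|\widetilde X-X\|\le4s$. Therefore $\sigma_{k+1}(B)\le\sigma_{k+1}(\widetilde X)\le2s'$, which implies $\sigma_{k+1}(V)\le2s'/\Lambda$. Also $\|V\|\le s'$. Let $V_0'$ be the best rank-$k$ approximation of $[0,\ V]$. By Lemma 1,
$$\|\bar X-V_0'-O^\top X\|\le\rho s'+4s+2s'/\Lambda\le\epsilon s'.\tag{9}$$
It follows that $\sigma_{2k+1}(\bar X)\le(1-\epsilon)s'$.

Next, $\bar X$ is within $2s'$ of $[O^\top\widetilde X,\ 0]$, and $[\widetilde X,\ 0]\bar E^\top=BR^\top$. Hence
$$\|\bar X\Delta'^\top\|\le(\Lambda+2)s'^2.\tag{10}$$

*Step 2: the directions to release.* The form $s'^2I-\bar X\bar X^\top$ has at least $d-2k$ positive eigenvalues. By (8) it is positive definite on $U^\perp$. Splitting off the complement of $U^\perp$ with respect to this form and applying Sylvester's law of inertia, we find a subspace $\mathcal N\supseteq U^\perp$ of codimension at most $2k$ on which it is positive definite.

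Let $T$ consist of the vectors in $U\cap\mathcal N$ that are orthogonal to the columns of $\Delta'$ and of $\bar X\Delta'^\top$. Set $U_0'=U-T$ and $A=(I-U_0')\bar X$. Then $\dim U_0'\le2k+2m$ and $U_0'\Delta'=\Delta'$. Moreover,
$$\|A\|\le s',\qquad A\Delta'^\top=0,\qquad TA=T\bar Z.$$
The first relation holds because $T+U^\perp\subseteq\mathcal N$. The second follows from (8) and the choice of $T$. The third follows from $T\Delta'=0$.

*Step 3: re-aiming the decoder.* Apply Lemma 9 to $A$ and $T$ inside $U_0'^\perp$. It gives a partial isometry $\Omega$ with row space $T$ and range in $U_0'^\perp$. Define
$$Q'=\Omega TA,\qquad X_0'=U_0'\bar Z+A-Q',\qquad \Phi'=(U_0'+\Omega)\Phi.$$
Then $X_0'+\Delta'+Q'=\bar X$ and $(I-U_0')X_0'=A-Q'$. We check the four conditions.

1. The range of $\Phi$ contains $U$. So $\Phi'$ is a partial isometry of rank $\dim U\le2k+3m$ with range $U_0'+\Omega T$.
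2. The first inequality is (9). For the second, $\Phi'^\top(U_0'X_0'+Q')=\Phi^\top\bar Z$. By (7), this is within $(1+\epsilon)s\le\epsilon s'$ of $Y$.
3. We have $A\Delta'^\top=Q'\Delta'^\top=0$. Thus $X_0'\Delta'^\top=(\bar X-\Delta')\Delta'^\top$, which has norm at most $2\Lambda s'^2$ by (8) and (10).
4. This follows from Lemma 9 and $\|Q'\|\le\|A\|\le s'$. ∎

Since $(1+3\epsilon)/(1-2\epsilon)\le1+7\epsilon$, Theorem 1 follows from Lemmas 2–4 by induction on the epochs. ∎

## 4 Online PCA with a known noise level

We now suppose that the algorithm is given the error level in advance, as in the first algorithm of [KL15]. The notation of Section 3 is not used here.

**Theorem 2 (Known noise level).** *Given $k$, $\sigma>0$, $\kappa\ge2$ and $\epsilon\le1/2$, there is a deterministic algorithm of target dimension $O(k\log\kappa\log\frac1\epsilon)$ with the following guarantee. As long as $\sigma_{k+1}(X)\le\sigma$ and $\|X\|\le\kappa\sigma$, its padded error is at most $(1+\epsilon)\sigma$.*

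*Proof.* Scale so that $\sigma=1$, and put $\gamma=10^{-3}$ and $\theta=1+2\epsilon$. Run the threshold rule on $X$ with $U_0=0$ and $\tau^2=1+\gamma$. By Lemma 7 it makes at most $m=O(k\log\kappa)$ captures. Write $X=Z+R$. Each column of $Z$ lies in the span of the vectors captured before it was read. In particular, $\sigma_{k+m+1}(R)\le1$.

We first find a few row combinations that account for the excess of $R$ over $\sqrt\theta$ (Lemma 5). We then dominate the projection onto them online (Lemma 6). Finally we construct the output.

Let $\widehat R$ consist of the columns of $R$ and some phantom columns. We keep a matrix $W$ with orthonormal columns and a matrix $\Xi$ with one row for each of them. Both are initially empty. Let $\Pi$ be the projection onto the row space of $\Xi$, and let
$$D=\widehat R(I-\Pi)\widehat R^\top.$$
When a column $r$ is appended to $\widehat R$, we append $W^\top r$ to $\Xi$.

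A vector is *watched* if it lies in the range of $W$. To watch a new vector, take its normalized component $w$ orthogonal to $W$. Append $w$ to $W$, append the row $w^\top\widehat R\Pi$ to $\Xi$, and then append the phantom column $\sqrt\epsilon\,w$ to $\widehat R$. After this $\Xi$ has full row rank, so $D$ is continuous in the next column. There are two occasions for watching.

- When $D$ has an unwatched eigenvector with eigenvalue $\theta$, we watch it.
- When $u_i$ is captured, we watch $u_i$ and $g_i=((\theta+\gamma)I-D)^{-1}u_i$.

**Lemma 5 (Watched vectors).** *We always have $\Xi=W^\top\widehat R\Pi$ and $D\preceq\theta I$, and $W$ has $p\le k+3m$ columns. Once $g$ is watched, $Dg$ never changes, and $g^\top\widehat R(I-\Pi)$ changes only by appending zeros.*

*Proof.* A new row of $\Xi$ lies in its row space, so it preserves $\Pi$ and the first identity. When a column is appended, the new kernel of $\Xi$ contains the old one. The rows of $W^\top\widehat R-\Xi$ lie in the old kernel and only acquire a zero. This proves the first identity and the last claim.

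The kernel gains at most one orthogonal unit vector $v$, and it gains none at a phantom column. So $D$ increases by at most $(\widehat Rv)(\widehat Rv)^\top$, where $W^\top\widehat Rv=(W^\top\widehat R-\Xi)v=0$. Hence $Dg$ is constant for watched $g$. In particular, an eigenvalue that reaches $\theta$ stays there, and $D\preceq\theta I$.

Finally, $D\preceq\widehat R\widehat R^\top\preceq RR^\top+\epsilon I$. So the eigenvalue $\theta$ has multiplicity at most $k+m$. The captures contribute at most $2m$ further columns to $W$. ∎

Call a growing matrix *causal* if its existing entries never change.

**Lemma 6 (Causal majorant).** *One can maintain a causal symmetric matrix $K$ of rank $O(p\log\frac1\epsilon)$ such that $\Pi/5\preceq K\preceq I$.*

*Proof.* We maintain a factorization $\Xi=A_1H_1+A_2H_2$, where $A_1$ is invertible of order $p$. We set $K=H_1^\top H_1+H_2^\top H_2$. There are three operations.

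- When $\Xi$ gains a column $\xi$, append $A_1^{-1}\xi$ to $H_1$ and zero to $H_2$.
- When $H_1H_1^\top$ has a unit eigenvector $q$ with eigenvalue $1$, *retire* it. Append the row $q^\top H_1$ to $H_2$ and the column $a=A_1q$ to $A_2$. Then replace $H_1$ by $(I-qq^\top)H_1$ and $A_1$ by $A_1(I+qq^\top)$.
- When $\Xi$ gains a row $b^\top\Xi$, append the rows $b^\top A_1$ and $b^\top A_2$ to $A_1$ and $A_2$. Give $H_1$ a zero row and $A_1$ the column $\sqrt\epsilon\,e_p$. The phantom column that follows appends $e_p$ to $H_1$, and we retire $q=e_p$ at once.

Each operation preserves the factorization and the existing entries of $K$. The rows of $H_2$ are orthonormal and orthogonal to those of $H_1$, and $\|H_1\|\le1$. Hence $K\preceq I$ and $A_2A_2^\top\preceq\Xi\Xi^\top$.

A retirement adds $3aa^\top$ to $A_1A_1^\top$ and $aa^\top$ to $A_2A_2^\top$. The third operation applies the same congruence to both matrices and then adds $4\epsilon e_pe_p^\top$ and $\epsilon e_pe_p^\top$, respectively. Therefore $A_1A_1^\top\preceq4A_2A_2^\top$. It follows that $A_1A_1^\top+A_2A_2^\top\preceq5\Xi\Xi^\top$, which gives $\Pi=\Xi^\top(\Xi\Xi^\top)^{-1}\Xi\preceq5K$.

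After $j$ retirements, $|\det A_1|=2^j\epsilon^{p/2}$. On the other hand, $\|A_1\|\le2\|\Xi\|\le2\|\widehat R\|\le4$. Thus $j\le p\log_2(4/\sqrt\epsilon)$, and $\operatorname{rank}K\le p+j$. ∎

We now construct the error matrix. Let $J=\theta I-D\succeq0$, and set
$$B_0=\gamma(J+\gamma I)^{-1}\widehat R\Pi,\qquad E_0=\widehat R-B_0=\widehat R(I-\Pi)+J(J+\gamma I)^{-1}\widehat R\Pi.$$
Since $\widehat R\widehat R^\top\preceq(\theta+\gamma)I$, we have $\widehat R\Pi\widehat R^\top\preceq J+\gamma I$. Consequently,
$$B_0^\top B_0\preceq\gamma\Pi,\qquad E_0E_0^\top\preceq D+J^2(J+\gamma I)^{-1}\preceq\theta I.$$

We shrink this error slightly to leave room for the spare coordinates. With $c=1/25$, let
$$T=\Pi+(I-\Pi)K,\qquad E=E_0(I-cT),\qquad B=\widehat R-E=B_0+cE_0T.$$
From $(\Pi-K)^2\succeq0$ and $K^2\preceq K$, we get $T^\top T\preceq\Pi+K\preceq T+T^\top$. With $\lambda=0.03\,\theta$, this yields
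$$
\begin{aligned}
E^\top E&\preceq\theta\big(I-(c-c^2)(\Pi+K)\big)\preceq\theta I-\lambda K,\\
B^\top B&\preceq2\gamma\Pi+2c^2\theta(\Pi+K)\preceq(10\gamma+12c^2)\theta K\preceq\lambda K.
\end{aligned}\tag{11}
$$

The matrix $B$ need not be causal, but its captured rows are. By Lemma 5, the identity defining $g_i$ remains true after the capture, so
$$u_i^\top B=(1-c)\gamma\,g_i^\top\widehat R\Pi+c\,u_i^\top\widehat R\Pi+c\,u_i^\top\widehat R(I-\Pi)K.$$
By Lemmas 5 and 6, no existing entry of these three terms changes after $u_i$ and $g_i$ are watched. Let $Z$ be zero on phantom columns, and define
$$\mathcal G=Z^\top Z+Z^\top B+B^\top Z+\lambda K=(Z+B)^\top(Z+B)+(\lambda K-B^\top B).$$
In the first expression, the entry $(s,t)$ depends on $B$ only through the vectors captured before column $\max(s,t)$. So $\mathcal G$ is causal. It is positive semidefinite by (11). Its rank is at most $2m+\operatorname{rank}K\le\ell$, for some $\ell=O(k\log\kappa\log\frac1\epsilon)$.

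The algorithm outputs vectors in $\mathbb R^\ell$ whose Gram matrix is $\mathcal G$, restricted to the non-phantom columns. This can be done online, since any realization of the enlarged Gram matrix can be rotated to agree with the earlier outputs.

Write $\lambda K-B^\top B=\Theta^\top\Theta$, where $\Theta$ has $\ell$ rows. On the non-phantom columns, $\binom{Z+B}{\Theta}$ and $Y$ have the same Gram matrix. So there is an isometry $\Phi$ such that, on those columns,
$$\binom X0-\Phi Y=\binom E{-\Theta}.$$
By (11), the squared norm of this matrix is at most $\theta\le(1+\epsilon)^2$. ∎

Taking $\kappa=2/\sqrt\epsilon$ gives the setting of [KL15].

**Corollary 1.** *Given $\sigma^2\ge\sigma_{k+1}(X)^2+\epsilon\sigma_1(X)^2$, padded error $(1+\epsilon)\sigma$ can be achieved deterministically in dimension $O(k\log^2\frac1\epsilon)$.*

The hard streams of Theorem 3 have $\sigma_1/\sigma_{k+1}=O(1)$, and that theorem allows padding. On these streams, knowing $\sigma_{k+1}$ reduces the dimension from $\Omega(k/\epsilon)$ to $O(k\log\frac1\epsilon)$.

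## 5 The big picture and open questions

Theorems 1 and 3 show that relative spectral error requires dimension $\widetilde\Theta(k/\epsilon)$. A factor $\log(k/\epsilon)$ remains between them. It comes from the range $\Lambda$ over which we wait before rotating, and from the range $\Gamma$ over which we wait before reusing a coordinate. We do not expect either loss to be necessary.

**Conjecture 1.** *Error $(1+\epsilon)\sigma_{k+1}(X)$ can be achieved in dimension $O(k/\epsilon)$.*

Theorem 2 uses spare coordinates to absorb the surplus $\lambda K-B^\top B$. We have not proved it for inputs that fill the ambient space.

**Conjecture 2.** *Given $\sigma\ge\sigma_{k+1}(X)$, error $(1+\epsilon)\sigma$ can be achieved without padding in dimension $k\operatorname{polylog}(1/\epsilon)$.*

## A Related Work

**Online embeddings.** The model and the isometric decoder are due to [BGKL15]. The closest work is [KL15], which states its bounds for the least-squares decoder. Our upper bounds imply the same bounds for that decoder. Our lower bound does not cover decoders of unbounded condition number. For relative Frobenius error, [BLVZ19] and [BDM+20] use dimension $O(k\epsilon^{-2}(\log n+\log\kappa)^4)$, where $\kappa$ is a condition number of the stream.

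**Other sequential models.** In the regret model [WK08], the learner chooses a subspace before each point, and no common decoder is required. Streaming sketches [GLPW16] save memory but do not commit to embeddings. Consistent low-rank approximation [WZ26] maintains a good subspace while limiting its total movement.

**Techniques.** The threshold rule comes from [BGKL15, KL15], and the same construction appears in noncommutative martingale theory [Cuc71]. Transport is the direct rotation of [DK70]. Step 2 of Lemma 1 is a structured case of chasing nested convex bodies [BBE+18], for which we need a bound independent of $d$. The map in Lemma 9 is the Procrustes solution [Sch66]. Lemma 5 is related to the Schur method of [vdV96], which builds approximants whose rank is the number of singular values above a given tolerance.

## B Auxiliary lemmas

**Lemma 7 (Number of captures).** *Run the threshold rule with initial threshold $s$. Suppose that at all times $\sigma_{r+1}((I-U_0)B)\le(1-\delta)\tau$ and $\|B\|\le b$, where $b\ge s$. Then there are at most $r+(r/\delta)\ln(b/s)$ captures.*

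*Proof.* By (1), the vectors $v_j=R^\top u_j/\tau_j=B_{(j)}^\top u_j/\tau_j$ are orthonormal. Let
$$T_{ij}=u_i^\top Bv_j=u_i^\top B_{(j)}B_{(j)}^\top u_j/\tau_j.$$
The eigenvector property of $u_j$ gives $T_{jj}=\tau_j$ and $T_{ij}=0$ for $i>j$. The leading $j\times j$ block $T_j$ is a compression of $(I-U_0)B_{(j)}$. Hence $\|T_j\|\le b$ and $\sigma_{r+1}(T_j)\le(1-\delta)\tau_j$.

The matrix $T_{j+1}T_{j+1}^\top$ is a positive rank-one update of $T_jT_j^\top\oplus0$. By interlacing, $\sigma_{i+1}(T_{j+1})\le\sigma_i(T_j)$. So for $j\ge r$,
$$\prod_{i=r+1}^{j+1}\sigma_i(T_{j+1})\le(1-\delta)\tau_{j+1}\prod_{i=r+1}^{j}\sigma_i(T_j).$$
Since $\det T_{j+1}=\tau_{j+1}\det T_j$, the product of the top $r$ singular values grows by a factor of at least $1/(1-\delta)$. This product is at least $s^r$ for $j=r$, and it never exceeds $b^r$. ∎

**Lemma 8 (Transport).** *Let $F'$ be the transport of $F$ from $P$ to $P'$, and let $\alpha=\|P-P'\|$. Then $\|F'-F\|\le2\alpha$, and for every matrix $X$,*
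$$\|(F'-F)^\top X\|\le\alpha\big(\|(I-P)X\|+\|(I-P')X\|\big).$$

*Proof.* Let $H=(F^\top P'F)^{1/2}$. Then $P'F=F'H$ and $PF'=FH$. Therefore
$$(F'-F)(I+H)=(I-P)F'-(I-P')F.$$
Both terms on the right have norm at most $\alpha$, and $\|(I+H)^{-1}\|\le1$. The two claims follow. ∎

**Lemma 9 (Re-aiming).** *Let the columns of $A$ and the subspace $T$ lie in a subspace $\mathcal V$. There is a partial isometry $\Omega$ with row space $T$ and range in $\mathcal V$ such that*
$$(A-\Omega TA)(A-\Omega TA)^\top\preceq AA^\top.$$

*Proof.* Let $M=AA^\top T$ and $H=(M^\top M)^{1/2}$. Take a polar decomposition $M=\Omega H$, with $\Omega$ extended to an isometry from $T$ into $\mathcal V$. The matrix $N=TM$ is positive semidefinite, and $N^2=M^\top TM\preceq H^2$. So $N\preceq H$. The left side of the claim equals $AA^\top-\Omega(2H-N)\Omega^\top$. ∎

## C Lower Bound for an Unknown Noise Level

The hard stream repeatedly raises $k$ random directions slightly above an isotropic background, and then raises the background to meet them. Each round forces the output to grow in $k$ directions, although the scale of the data grows only by a factor $1+O(\epsilon)$.

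**Theorem 3.** *Let $0<\epsilon\le1$, $K\ge1$ and $d\ge k\lceil4k/\epsilon^2\rceil$. Consider a randomized algorithm of target dimension $\ell$. Suppose that on every fixed stream, with probability at least $1/2$, there is a decoder $\Phi$ with*
$$K^{-2}I\preceq\Phi^\top\Phi\preceq K^2I,\qquad \|X-\Phi Y\|\le(1+\epsilon)\sigma_{k+1}(X),$$
*where $X$ may be padded with any number of zero rows. Then $\ell\ge k/(420\epsilon)$.*

*Proof.* We may assume $\ell\le k/\epsilon$. Use $D=\lceil4k/\epsilon^2\rceil$ disjoint blocks of $k$ coordinates, and leave all other coordinates zero. Put
$$\gamma=36\epsilon,\qquad\theta_j=(1+\gamma)^j,\qquad J=\lceil\gamma^{-1}\ln(10K^4/\epsilon)\rceil.$$
The stream starts with the $kD$ basis vectors. Round $j=0,\ldots,J-1$ has two parts.

1. Choose a uniformly random block, with basis matrix $W_j$, and present the columns of $\sqrt{\gamma\theta_j}\,W_j$. The end of this part is *checkpoint $j$*.
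2. Present the basis vectors of the other blocks at the same scale.

Let $X_j$ and $Y_j$ be the inputs and outputs before round $j$, and let $B_j$ be the outputs in its first part. On the coordinates in use, $X_jX_j^\top=\theta_jI$. At checkpoint $j$ we have $\sigma_{k+1}^2=\theta_j$. The stream could end there, or continue with zeros if its length is announced. So with probability at least $1/2$, a suitable decoder exists at checkpoint $j$.

Let $\Pi_j$ be the projection onto the row space of $Y_j$. The block $W_j$ is independent of $(X_j,Y_j)$, so
$$\mathbb E\|W_j^\top X_j\Pi_j\|_F^2\le\theta_j\ell/D\le\epsilon\theta_j/4.$$
Call round $j$ *good* if a suitable decoder exists and $\|W_j^\top X_j\Pi_j\|^2\le\epsilon\theta_j$. By Markov's inequality, each round is good with probability at least $1/4$. Fix an outcome with at least $J/4$ good rounds.

Consider a good round, with decoder $\Phi$. For a unit vector $c\in\mathbb R^k$, let $a=W_jc$ and $b=\Phi^\top a$. The squared error in direction $a$ is at most $(1+3\epsilon)\theta_j$. Of this, the old columns contribute $\|a^\top X_j(I-\Pi_j)\|^2\ge(1-\epsilon)\theta_j$ outside the row space of $Y_j$. Therefore
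$$\|a^\top X_j\Pi_j-b^\top Y_j\|^2+\big\|\sqrt{\gamma\theta_j}\,c-B_j^\top b\big\|^2\le4\epsilon\theta_j.$$
It follows that $\|Y_j^\top b\|^2\le9\epsilon\theta_j$ and $\|B_j^\top b\|^2\ge16\epsilon\theta_j$.

Set $\lambda=\epsilon/K^2$. Since $\|b\|\le K$, we obtain
$$b^\top(\lambda I+Y_jY_j^\top)b\le10\epsilon\theta_j<b^\top B_jB_j^\top b.$$
The map $c\mapsto b$ is injective, so the form $B_jB_j^\top$ dominates $\lambda I+Y_jY_j^\top$ on a $k$-dimensional subspace. By the min–max principle, appending $B_j$ multiplies $\det(I+YY^\top/\lambda)$ by at least $2^k$. No output decreases this determinant.

At the last good checkpoint, $\|Y\|\le K\|\Phi Y\|\le3K\sqrt{\theta_J}$. Hence
$$2^{kJ/4}\le\big(1+9K^4\theta_J/\epsilon\big)^\ell\le e^{2\gamma J\ell}.$$
This gives $\ell\ge k\ln2/(288\epsilon)\ge k/(420\epsilon)$. ∎

At every checkpoint $\sigma_1^2=(1+36\epsilon)\sigma_{k+1}^2$. After changing $\epsilon$ by a constant factor, the bound $\Omega(k/\epsilon)$ therefore also holds for squared error $\sigma_{k+1}^2+\epsilon\sigma_1^2$.
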